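\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\ba}{\bs{\alpha}}
\newcommand{\bh}{\bs{h}}
\newcommand{\bw}{\bs{w}}
\newcommand{\bB}{\bs{B}}
\newcommand{\bM}{\bs{M}}
\newcommand{\bN}{\bs{N}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Ip}{\cI_\oplus}
\newcommand{\In}{\cI_\ominus}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Coh}{Coh}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{\bf Recovering Shape Compositions from a Single Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Aghasi and Romberg that convex shape composition recovers a target when the object is sufficiently lucid and the rest of the dictionary is sufficiently incoherent with it. We bound the change in cost on each image cell from below by a linear term plus a multiple of an absolute value, and add the bounds. The hypotheses of the theorem say exactly that the coefficients in the resulting inequality are positive. The argument is self-contained, keeps the original constants, and removes a positivity requirement from the original proof. The same cellwise bound gives their unique optimality theorem in a few lines.
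\end{abstract}

{\bf Keywords:} Shape Composition, Exact Recovery, Geometric Coherence, $\ell_1$ Constraints

\section{Introduction}

This paper concerns the recovery of a region assembled from a few members of a shape dictionary $\cS_1,\dots,\cS_{n_s}$. The region is a composition
\begin{equation}\label{eq:comp}
\cR=\Big(\bigcup_{j\in\Ip}\cS_j\Big)\Big\backslash\Big(\bigcup_{j\in\In}\cS_j\Big),
\end{equation}
and the task is to find the index sets $\Ip$ and $\In$ from an imperfect image. The main theorem of Aghasi and Romberg \cite[Theorem 3]{AR16} gives conditions under which an $\ell_1$-constrained convex program has a unique solution, whose positive and negative entries mark these two sets. We prove it by comparing the cost of an arbitrary vector directly with the cost of the target.

\subsection{Previous work and contributions}

The convex program was introduced in \cite{AR15}, where recovery was proved for a perfectly lucid object. The general theorem is proved in \cite{AR16} in two stages. The first is a criterion for unique optimality. It is obtained by lifting the program to a larger space, computing a subdifferential and a normal cone, and choosing an extreme subgradient over six sign classes. The second stage constructs a strict dual certificate for this criterion, with the help of a small perturbation parameter and a result on bearing constants from \cite{AR15}. We know of no other proof of the recovery theorem.

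Strict certificates have been a standard route to uniqueness since the work of Fuchs \cite{Fuchs}. Necessary and sufficient conditions of this type were given by Zhang, Yin and Cheng \cite{ZYC}, with a short proof by Gilbert \cite{Gilbert}, and for general convex piecewise affine problems by Mousavi and Shen \cite{MS}. Such results address the first stage. They rely on duality or subdifferential calculus, and leave the certificate to be built.

Our proof needs no optimality criterion. Its one tool, Lemma \ref{lem:main}, is a lower bound on the cost that holds for \emph{every} choice of slopes, whether or not they are subgradients. We can therefore use slope zero on all cells away from the target shapes, and charge the error to the unwanted coefficients. The lifting, the subdifferential calculus and the perturbation all drop out, and so does the requirement that the certificate be strict on those cells. We also prove the result on bearing constants, so nothing is imported from \cite{AR16} or \cite{AR15}.

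Several ingredients are not ours. The three theorems below, their constants, and the separable form of the cost are due to Aghasi and Romberg. On the target shapes, our slopes are the entries of their certificate with the sign reversed. Our use of the $\ell_1$ constraint is the usual cone inequality of sparse recovery (cf.\ \cite{DH}). Turning slack into linear growth is familiar from sparse regularization \cite{GHS}. For the bearing constants we use the classical feasible-direction argument at a unique solution of a linear program (cf.\ \cite{Mang}).

\subsection{Background on the Convex Program}

The shapes are closed sets of positive measure in an image domain $D\subset\mathbb{R}^d$. The image enters through an integrable function $\Delta$ on $D$, which is negative where a point resembles the object and positive where it resembles the background. Write $\mathcal{L}_{\ba}=\sum_j\alpha_j\chi_{\cS_j}$, where $\chi$ denotes a characteristic function. The convex cardinal shape composition (CSC) program is
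\begin{equation}\label{eq:csc}
\min_{\ba}\; G(\ba)\triangleq\int_D\max\big(\Delta(x)\mathcal{L}_{\ba}(x),\,\min(\Delta(x),0)\big)\,\mathrm{d}x
\qquad\text{s.t.}\qquad \|\ba\|_1\le\tau .
\end{equation}

Section \ref{sec:prelim} collects the definitions. Sections \ref{sec:unique} and \ref{sec:recovery} state the theorems, numbered as in \cite{AR16}. Section \ref{sec:ineq} derives the lower bound, and the last three sections contain the proofs. The main result, Theorem \ref{th:recovery}, does not depend on Theorem \ref{th:unique}.

\subsection{Notation}

Vectors and matrices are bold, and index sets used as subscripts select entries, rows or columns. The symbols $\prec$ and $\preceq$ compare vectors entrywise, $\bs{1}$ is the all-ones vector, and $t^+=\max(t,0)$. Shape boundaries are disregarded, as in \cite{AR16,AR15}: all relations between subsets of $D$ hold up to Lebesgue null sets.

\section{Preliminary Notions}\label{sec:prelim}

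\subsection{Decomposition into Cells}

Fix a partition of $\bigcup_j\cS_j$ into {\bf cells} $\Omega_1,\dots,\Omega_{n_\Omega}$ of positive measure, such that every shape is a union of cells. The disjoint shape decomposition of \cite{AR15} is one choice, and in a digital image the pixels are another. The {\bf bearing matrix} $\bB$ has $B_{ij}=1$ if $\Omega_i\subset\cS_j$ and $B_{ij}=0$ otherwise. Put
\[
p_i=\int_{\Omega_i}\Delta^+\,\mathrm{d}x,\qquad q_i=\int_{\Omega_i}(-\Delta)^+\,\mathrm{d}x .
\]
The integrand in \eqref{eq:csc} equals $\Delta^+\max(\mathcal{L}_{\ba},0)-(-\Delta)^+\min(\mathcal{L}_{\ba},1)$. Since $\mathcal{L}_{\ba}$ equals $(\bB\ba)_i$ on $\Omega_i$ and vanishes off the cells,
\begin{equation}\label{eq:sep}
G(\ba)=\sum_i g_i\big((\bB\ba)_i\big),\qquad g_i(t)=p_i\max(t,0)-q_i\min(t,1).
\end{equation}

\subsection{Mapping a Composition to Coefficients}\label{sec:link}

Given \eqref{eq:comp}, let $\cI=\Ip\cup\In$, $n_\oplus=|\Ip|$ and $n_\ominus=|\In|$. The {\bf target} shapes are those indexed by $\cI$, and each is either added or subtracted. All other shapes are {\bf exterior}. The composition is {\bf non-redundant} if no target shape can be deleted without changing the measure of $\cR$.

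Let $T$ index the cells that lie in no target shape. Group the other cells by their rows $\bB_{i,\cI}$. The $\ell$-th group has index set $\cJ_\ell$, its union is a {\bf shapelet}, and its common row is the $\ell$-th row of a matrix $\bB^\cR$. The {\bf linkage program} is
\begin{equation}\label{eq:link}
\max_{\ba\in\mathbb{R}^{\cI}}\;\sum_{j\in\In}\alpha_j
\quad\text{s.t.}\quad \ba_{\Ip}=\bs{1},\quad
(\bB^\cR\ba)_\ell\le0\ \text{ for every shapelet $\ell$ outside $\cR$}.
\end{equation}
For a solution $\ba_\cR$, call $(\bB^\cR\ba_\cR)_\ell$ the {\bf value} of shapelet $\ell$. Inside $\cR$, the value is the number of added shapes containing the shapelet. Outside $\cR$ it is at most $0$. Let $\Gamma_0^\cR$ and $\Gamma_1^\cR$ index the shapelets of value $0$ and $1$, and put $\Gamma^\cR=\Gamma_0^\cR\cup\Gamma_1^\cR$.

We call the composition {\bf basic} if \eqref{eq:link} has a unique solution and $|\Gamma_0^\cR|=n_\ominus$. Both properties belong to the setting of \cite[Sections 3.2 and 5]{AR16}. The second is needed for the constants in the recovery theorem to be defined, since it makes the matrix that they invert square.

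\section{Unique Optimality}\label{sec:unique}

Call $\ba^*\in\mathbb{R}^{n_s}$ {\bf separated} if $\bs{\beta}=\bB\ba^*$ has no entry in $(0,1)$. For such a vector let $\Gamma_0=\{i:\beta_i=0\}$, $\Gamma_1=\{i:\beta_i=1\}$ and $\Gamma=\Gamma_0\cup\Gamma_1$, and define $\bs{e}\in\mathbb{R}^{n_s}$ by
\begin{equation}\label{eq:e}
e_j=\sum_{i:\,\beta_i>1}B_{ij}\,p_i-\sum_{i:\,\beta_i<0}B_{ij}\,q_i .
\end{equation}
The original proof of the recovery theorem passes through the following criterion. We include it because our lower bound also proves it.

\begin{theorem}[Unique Optimality]\label{th:unique}
Let $\ba^*$ be separated, with $\|\ba^*\|_1=\tau$, and let $\bB_{\Gamma,\supp(\ba^*)}$ have full column rank. Let $\bs{c}\in\mathbb{R}^{n_s}$ satisfy $c_j=\sign(\alpha_j^*)$ on $\supp(\ba^*)$ and $|c_j|<1$ elsewhere. Suppose that some $\bs{\eta}\in\mathbb{R}^\Gamma$ and $\eta_c>0$ satisfy $(\bB_{\Gamma,:})^T\bs{\eta}=\eta_c\bs{c}+\bs{e}$ and
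\begin{equation}\label{eq:box}
q_i-p_i<\eta_i<q_i\quad(i\in\Gamma_0),\qquad -p_i<\eta_i<q_i-p_i\quad(i\in\Gamma_1).
\end{equation}
Then $\ba^*$ is the only minimizer of \eqref{eq:csc}.
\end{theorem}

\section{Recovery of a Target Composition}\label{sec:recovery}

Fix a basic non-redundant composition $\cR$. Let $\bM=\bB^\cR_{\Gamma^\cR,:}$, and let $\bs{\sigma}\in\mathbb{R}^\cI$ equal $1$ on $\Ip$ and $-1$ on $\In$. The following facts originate in \cite{AR15}.

\begin{theorem}[Bearing Constants]\label{th:bearing}
We have $\sign(\ba_\cR)=\bs{\sigma}$, and $\bM$ is square and invertible. The solution of $\bM^T\bw=\bs{\sigma}$ satisfies $1\le w_\ell\le1+n_\ominus$ for $\ell\in\Gamma_1^\cR$, and $-1\le w_\ell<0$ for $\ell\in\Gamma_0^\cR$.
\end{theorem}

Let $\ba^*$ equal $\ba_\cR$ on $\cI$ and vanish elsewhere. Then $\beta_i$ is the value of shapelet $\ell$ when $i\in\cJ_\ell$, and is zero when $i\in T$. Hence $\ba^*$ is separated, and $\Gamma$ is the disjoint union of $T$ and
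\[
C\triangleq\bigcup_{\ell\in\Gamma^\cR}\cJ_\ell .
\]
For $\ell\in\Gamma^\cR$ and any $j$, let $\gamma_{\ell j}=|\cJ_\ell|^{-1}\sum_{i\in\cJ_\ell}B_{ij}$. This is the fraction of the cells of shapelet $\ell$ that lie in $\cS_j$. The {\bf geometric coherence} of an exterior shape $\cS_j$ with $\cR$ is
\[
\Coh_j\triangleq\Big|\sum_{\ell\in\Gamma^\cR}\gamma_{\ell j}w_\ell\Big| .
\]
With $\bs{e}$ as in \eqref{eq:e}, let $\bs{\varepsilon}^{LV}$ solve $\bM^T\bs{\varepsilon}^{LV}=\bs{e}_\cI$. For $i\in C$ and $j\notin\cI$, define
\begin{align}
\epsilon_i&=\begin{cases}
\phantom{-}\big(\varepsilon^{LV}_\ell-q_i|\cJ_\ell|\big)/|w_\ell| & i\in\cJ_\ell,\ \ell\in\Gamma_0^\cR,\\
-\big(\varepsilon^{LV}_\ell+p_i|\cJ_\ell|\big)/|w_\ell| & i\in\cJ_\ell,\ \ell\in\Gamma_1^\cR,
\end{cases}\label{eq:eps}\\
\delta_j&=\Big|e_j-\sum_{\ell\in\Gamma^\cR}\gamma_{\ell j}\varepsilon^{LV}_\ell\Big|+\sum_{i\in T}B_{ij}(q_i-p_i)^+ .\label{eq:delta}
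\end{align}
These are the constants specified in \cite[Section 5]{AR16}. They measure the failure of the {\bf lucid object condition} (LOC), which asks that $\Delta<0$ on $\cR$ and $\Delta>0$ off $\cR$. They all vanish when the LOC holds.

\begin{theorem}[Unique Recovery]\label{th:recovery}
Let $\tau=\|\ba_\cR\|_1$. Suppose there is $\eta_c>\max\{0,\max_{i\in C}\epsilon_i\}$ such that the numbers
\[
\theta_i\triangleq\frac{|w_\ell|}{|\cJ_\ell|}(\eta_c-\epsilon_i),\qquad i\in\cJ_\ell,\ \ell\in\Gamma^\cR,
\]
satisfy
\begin{equation}\label{eq:lucid}
p_i>\theta_i\quad(i\in C\cap\Gamma_0),\qquad q_i>\theta_i\quad(i\in\Gamma_1),
\end{equation}
and such that
\begin{equation}\label{eq:coh}
\Coh_j<1-\frac{\delta_j}{\eta_c}\qquad\text{for every }j\notin\cI .
\end{equation}
Then the only minimizer of \eqref{eq:csc} is the vector $\ba^*$ with $\ba^*_\cI=\ba_\cR$ and $\ba^*_{\cI^c}=\bs{0}$.
\end{theorem}

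The proof shows that every $\ba=\ba^*+\bh\in\mathbb{R}^{n_s}$ satisfies
\begin{equation}\label{eq:growth}
G(\ba)-G(\ba^*)+\eta_c\big(\|\ba\|_1-\tau\big)\;\ge\;\sum_{i\in C}\kappa_i\,|(\bB\bh)_i|+\sum_{j\notin\cI}\mu_j\,|h_j|,
\end{equation}
where
\begin{equation}\label{eq:margins}
\kappa_i=\begin{cases}\min(\theta_i,\,p_i-\theta_i)& i\in C\cap\Gamma_0,\\ \min(\theta_i,\,q_i-\theta_i)& i\in\Gamma_1,\end{cases}
\qquad \mu_j=\eta_c(1-\Coh_j)-\delta_j .
\end{equation}
For a given $\eta_c>0$, the hypotheses say exactly that all $\kappa_i$ and $\mu_j$ are positive. The inequality also shows that $\ba^*$ is the only minimizer of the penalized cost $G(\ba)+\eta_c\|\ba\|_1$. Likewise, a feasible $\ba$ whose cost is within $\rho$ of the optimum has $\sum_{j\notin\cI}\mu_j|\alpha_j|\le\rho$.

The statement in \cite{AR16} also asks that the LOC violation be sufficiently small, and the proof there needs $p_i>0$ for all $i\in T$, since otherwise an interval in \eqref{eq:box} is empty. We need no assumption beyond those displayed. For example, take two disjoint shapes of unit measure, each a single cell, with $\cR=\cS_1$. Let $\Delta=-1$ on $\cS_1$ and $\Delta=-\nu$ on $\cS_2$, where $0<\nu<1$. Then $w_1=1$, $\epsilon_1=0$, $\Coh_2=0$ and $\delta_2=\nu$, so Theorem \ref{th:recovery} applies with any $\eta_c\in(\nu,1)$. Theorem \ref{th:unique} does not apply, however small $\nu$ is, because $p_2=0$.

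\section{Derivation of the Lower Bound}\label{sec:ineq}

\begin{lemma}\label{lem:main}
Let $\ba^*$ be separated. Choose any real numbers $s_i$, $i\in\Gamma$, and put
\begin{equation}\label{eq:kappa}
\kappa_i=\begin{cases}\min(s_i+q_i,\;p_i-q_i-s_i)& i\in\Gamma_0,\\ \min(s_i-p_i+q_i,\;p_i-s_i)& i\in\Gamma_1.\end{cases}
\end{equation}
Then, whatever the signs of the $\kappa_i$, every $\bh\in\mathbb{R}^{n_s}$ satisfies
\begin{equation}\label{eq:main}
G(\ba^*+\bh)-G(\ba^*)\;\ge\;\sum_j\Big(e_j+\sum_{i\in\Gamma}B_{ij}s_i\Big)h_j+\sum_{i\in\Gamma}\kappa_i\,|(\bB\bh)_i| .
\end{equation}
\end{lemma}

\emph{Proof:} The function $g_i$ in \eqref{eq:sep} is piecewise linear, with breakpoints $0$ and $1$ and successive slopes $-q_i\le p_i-q_i\le p_i$. Let $a$ and $b$ be its left and right slopes at $\beta_i$. Since the slopes are nondecreasing, $g_i(\beta_i+t)-g_i(\beta_i)$ is at least $bt$ for $t\ge0$, and at least $at$ for $t\le0$. So for all real $s$ and $t$,
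\[
g_i(\beta_i+t)-g_i(\beta_i)\;\ge\;st+\min(s-a,\,b-s)\,|t| .
\]
For $i\in\Gamma$ take $s=s_i$, and the minimum is $\kappa_i$. Take $s=p_i$ if $\beta_i>1$ and $s=-q_i$ if $\beta_i<0$; in these cases the minimum is zero. Now set $t=(\bB\bh)_i$ and sum over $i$. By \eqref{eq:e}, the cells outside $\Gamma$ contribute $\bs{e}^T\bh$. \hfill$\square$

\section{Proof of Theorem \ref{th:unique}}

Let $\ba=\ba^*+\bh$ be feasible, and apply Lemma \ref{lem:main} with $s_i=-\eta_i$. By \eqref{eq:box}, every $\kappa_i$ is positive. The first sum in \eqref{eq:main} equals
\[
-\eta_c\bs{c}^T\bh=\eta_c(\tau-\bs{c}^T\ba)\;\ge\;\eta_c\sum_j(1-|c_j|)\,|\alpha_j|\;\ge\;0 .
\]
Thus $G(\ba)\le G(\ba^*)$ forces both $\supp(\bh)\subset\supp(\ba^*)$ and $\bB_{\Gamma,:}\bh=\bs{0}$. The rank assumption then gives $\bh=\bs{0}$. \hfill$\square$

\section{Proof of Theorem \ref{th:bearing}}

By non-redundancy, each added shape contains a shapelet that lies in no other target shape. These $n_\oplus$ shapelets are exactly those of value $1$. Similarly, each subtracted shape $\cS_j$ contains a shapelet that lies in an added shape and in no other subtracted shape. Its constraint in \eqref{eq:link} gives $(\ba_\cR)_j\le-1$. Hence $\sign(\ba_\cR)=\bs{\sigma}$. With the rows ordered as $\Gamma_1^\cR,\Gamma_0^\cR$ and the columns as $\Ip,\In$, we can write
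\[
\bM=\begin{bmatrix}\bs{I}&\bs{0}\\ \bs{P}&\bN\end{bmatrix},
\]
where $\bs{P}$ and $\bN$ are binary and $\bN$ is $n_\ominus\times n_\ominus$. If $n_\ominus=0$, then $\bM=\bs{I}$ and $\bw=\bs{1}$, and we are done.

The rows of $\bN$ correspond to the inequalities of \eqref{eq:link} that are tight at $\ba_\cR$. If $\bs{v}\ne\bs{0}$ and $\bN\bs{v}\preceq\bs{0}$, adding a small positive multiple of $\bs{v}$ to $(\ba_\cR)_{\In}$ preserves feasibility. Uniqueness of the maximizer therefore gives $\bs{1}^T\bs{v}<0$. This cannot hold for both $\bs{v}$ and $-\bs{v}$, so $\bN$ has trivial kernel, and $\bN$ and $\bM$ are invertible. Taking for $\bs{v}$ each column of $-\bN^{-1}$, we obtain
\[
\bw_{\Gamma_0^\cR}=-(\bN^{-1})^T\bs{1}\prec\bs{0},
\qquad\text{and hence}\qquad
\bw_{\Gamma_1^\cR}=\bs{1}-\bs{P}^T\bw_{\Gamma_0^\cR}\succeq\bs{1}.
\]
Finally, a shapelet of value $0$ lies in a subtracted shape, so $\bN$ has no zero row. The equation $\bN^T\bw_{\Gamma_0^\cR}=-\bs{1}$ then gives $w_\ell\ge-1$ on $\Gamma_0^\cR$, and so $w_\ell\le1+n_\ominus$ on $\Gamma_1^\cR$. \hfill$\square$

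\section{Proof of Theorem \ref{th:recovery}}

Let $\ba=\ba^*+\bh$ be arbitrary. Apply Lemma \ref{lem:main} with
\[
s_i=-\frac{\eta_cw_\ell+\varepsilon^{LV}_\ell}{|\cJ_\ell|}\quad(i\in\cJ_\ell,\ \ell\in\Gamma^\cR),\qquad\quad s_i=0\quad(i\in T).
\]
By \eqref{eq:eps} and the signs of the $w_\ell$, we have $\theta_i=s_i+q_i$ on $C\cap\Gamma_0$ and $\theta_i=p_i-s_i$ on $\Gamma_1$. So on $C$, the numbers $\kappa_i$ in \eqref{eq:kappa} are those in \eqref{eq:margins}.

For $i\in T$ we have $\kappa_i=\min(q_i,p_i-q_i)\ge-(q_i-p_i)^+$, and only exterior shapes contain $\Omega_i$. Therefore
\begin{equation}\label{eq:T}
\sum_{i\in T}\kappa_i\,|(\bB\bh)_i|\;\ge\;-\sum_{j\notin\cI}|h_j|\sum_{i\in T}B_{ij}(q_i-p_i)^+ .
\end{equation}

The coefficient of $h_j$ in the first sum of \eqref{eq:main} is
\[
\Big(e_j-\sum_{\ell\in\Gamma^\cR}\gamma_{\ell j}\varepsilon^{LV}_\ell\Big)-\eta_c\sum_{\ell\in\Gamma^\cR}\gamma_{\ell j}w_\ell .
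\]
For $j\in\cI$ we have $\gamma_{\ell j}=M_{\ell j}$, so this equals $-\eta_c\sigma_j$ by the definitions of $\bs{\varepsilon}^{LV}$ and $\bw$. For $j\notin\cI$, its absolute value is at most $\eta_c\Coh_j$ plus the first term of $\delta_j$ in \eqref{eq:delta}. The second term of $\delta_j$ is the inner sum in \eqref{eq:T}. Thus \eqref{eq:main} gives
\[
G(\ba)-G(\ba^*)\;\ge\;\sum_{i\in C}\kappa_i\,|(\bB\bh)_i|-\eta_c\,\bs{\sigma}^T\bh_\cI-\sum_{j\notin\cI}(\eta_c\Coh_j+\delta_j)\,|h_j| .
\]
Since $\bs{\sigma}^T\ba_\cR=\tau$, we also have
\[
\|\ba\|_1-\tau\;\ge\;\bs{\sigma}^T\bh_\cI+\sum_{j\notin\cI}|h_j| .
\]
Adding $\eta_c$ times this inequality to the previous one yields \eqref{eq:growth}.

Now suppose that $\|\ba\|_1\le\tau$ and $G(\ba)\le G(\ba^*)$. The left side of \eqref{eq:growth} is at most zero, and by hypothesis every coefficient on the right is positive. Hence $h_j=0$ for all $j\notin\cI$, and $(\bB\bh)_i=0$ for all $i\in C$. Together these give $\bM\bh_\cI=\bs{0}$. Since $\bM$ is invertible, $\ba=\ba^*$. \hfill$\square$

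\end{document}
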